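# Markovian Bandits with a Submodular Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits whose arms are explicitly given acyclic Markov chains and whose reward is a monotone submodular function of all transitions made. The model extends the submodular stochastic knapsack of Yang et al. [ESA 2022] to items that evolve, can be paused, and have a value that depends on their whole history. Even deciding when to stop a single arm is then a problem with exponentially many states. We give a polynomial-time approximation scheme for this stopping problem, with relative error in both reward and cost. It yields a $(1/2-\varepsilon)$-approximate Gittins-type policy for discounted rewards without side constraints. Under a hard budget and a partition matroid, it yields a $1/16$-approximation in general, and the optimal ratio $1-1/e-\varepsilon$ when every arm is short compared with the budget. All algorithms are randomized and use a value oracle.

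## 1 Introduction

In a Markovian bandit problem, one operator divides its time among independent processes. Additive rewards are well understood. With discounting, the Gittins index policy is optimal [10]. With a hard budget, constant approximations are known, and they were developed together with those for correlated stochastic knapsack [12, 19].

Rewards often overlap, however. Two searches may cover the same ground, and two machines may advance the same training job. Fukunaga et al. [9] and Yang et al. [26] therefore gave the knapsack a lattice-submodular objective. Yang et al. describe each item as a bandit arm of a special kind, which makes one random transition and reports one number.

We ask whether this restriction is needed. Some restriction is: if an arm may be a Markov *decision* process, then a single arm already admits no constant approximation, under a standard complexity assumption [20]. We show that arbitrary Markov *chains* do admit one, for every monotone submodular function of their trajectories.

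### 1.1 Formal Problem Statement

There are $n$ independent arms. Each is a Markov chain, given as a rooted acyclic digraph with positive rational transition probabilities, in which every state is reachable. Pulling an arm moves it along a random outgoing edge, which we observe. An arm at a sink cannot be pulled. Let $E$ be the set of all edges, and let $D$ be the largest number of edges on a path.

The objective is a monotone submodular function $f:2^E\to\mathbb Q_{\ge0}$ with $f(\emptyset)=0$, given by a value oracle. The input size includes the bit length of its values. A policy chooses pulls adaptively, and it may leave an arm and return later. Let $S_t$ be the set of edges traversed in the first $t$ pulls.

* In the **discounted problem** we are given $\gamma\in(0,1)$ and maximize $\mathbb E\sum_{t\ge1}\gamma^t\,(f(S_t)-f(S_{t-1}))$.
* In the **budgeted problem** we are given an integer $B$ and a partition of the arms into groups. We may make at most $B$ pulls and use at most one arm per group. We maximize the expected value of $f$ on the traversed edges.

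In both cases $\mathrm{OPT}$ is the value of the best adaptive policy.

### 1.2 Our Contributions

The central result concerns one arm. Write $P_t$ for the set of the first $t$ edges of its random path.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2]$. There is a randomized polynomial-time algorithm that takes an arm with at least one edge, a monotone submodular $g$ with $g(\emptyset)=0$, and a price $\lambda>0$. With high probability it returns a number $v$ and a stopping time $\sigma\ge1$, executable in randomized polynomial time, such that*
$$\mathbb E[g(P_\sigma)-\lambda\sigma]\ \ge\ v\ \ge\ \max_{\tau\ge1}\ \mathbb E\big[(1-\varepsilon)g(P_\tau)-(1+\varepsilon)\lambda\tau\big].$$
*The maximum ranges over all history-dependent stopping times.*

No assumption is made on the range of the rewards or on how rare they are. The exponent of the running time is $2^{O(1/\varepsilon)}$.

**Theorem 2.** *For every fixed $\varepsilon>0$, the discounted problem has a randomized polynomial-time $(1/2-\varepsilon)$-approximation.*

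**Theorem 3.** *The budgeted problem has randomized polynomial-time algorithms with the following guarantees.*

*(a) For every fixed $\varepsilon>0$ there is a $\delta>0$ such that instances with $D\le\delta B$ admit the ratio $1-1/e-\varepsilon$. The policy never returns to an arm it has left.*

*(b) All instances admit the ratio $1/16$.*

The case $D=1$ contains maximum coverage, so the constant $1-1/e$ in (a) cannot be improved unless $\mathrm{NP}=\mathrm{RP}$ [8]. To our knowledge, no constant approximation was known for either problem.

### 1.3 Removing Assumptions of Previous Work

In [9, 26] an item contributes a single number, this number grows with the item's size, and an item cannot be resumed. None of these assumptions is used here. The constant in Theorem 3(b) is smaller than the $0.1967$ that [26] gives for its special case, and we do not close the factor-two gap left open there.

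### 1.4 Our Techniques

Two paths can reach the same state having covered different things, so dynamic programming over states does not find the best stopping time. Simulation needs only samples, but its cost is exponential in the number of decisions, and it misses rare large rewards.

We measure progress along a path by its reward *plus* its cost. Whenever this quantity crosses one of a sparse sequence of thresholds, we forget the path so far. For a suitable shift of the thresholds, subadditivity makes the forgotten part negligible. Between two thresholds, constantly many decisions suffice. This leaves polynomially many stopping problems of constant depth. We solve them by simulation, after a change of measure that bounds all payoffs.

For discounted rewards we offer the arms a falling price. We regard discounting as a random failure attached to the arms, so that our policy and the optimal one meet the same failures. The price at which our policy fails then bounds both what it has earned and what it has missed.

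For a hard budget, Theorem 1 serves as the pricing step of a continuous greedy algorithm. The rounding is analyzed with marginal values taken in reverse order, which avoids the need for a monotone contention resolution scheme.

## 2 Other Related Works

**Bandits and stochastic knapsack.** For additive rewards and a hard budget, Gupta et al. [12] gave the first constant approximation without a martingale assumption. Ma [19] obtained $4/27$ with preemption and unit-time pulls, and $1/2-\varepsilon$ without preemption. Our split at half the budget follows [12], and pricing pulls in order to separate the arms follows Guha and Munagala [11]. The price in Section 5 plays the role of Weber's prevailing charge [25].

**Submodular maximization.** We use continuous greedy [4] in its stochastic form [1], and decreasing thresholds as in [2]. Comparing two policies on one realization is standard in adaptive submodularity [13]. Random budgets have been studied for items that are chosen once [16, 23]. The closest such work to Theorem 2 is by Tang and Yuan [24], who give a $0.12$-approximation when each chosen item may end the process. Submodular rewards have also been considered for restless bandits [21] and for Markov decision processes [20, 22].

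**Optimal stopping.** Random-tree estimators [3, 17] take time exponential in the number of decisions. Chen and Goldberg [5] handle long path-dependent problems, with an error that is additive in the scale of the payoffs. Our payoffs can exceed the required accuracy by far more than a constant factor. Besides random trees, we use the shifting technique [14] and importance sampling in the style of Karp, Luby and Madras [15].

## 3 Preliminary

Write $f_S(A)=f(S\cup A)-f(S)$. This function is monotone and submodular in $A$, hence subadditive, and it is non-increasing in $S$.

We think of the full path of each arm as drawn in advance and revealed by pulls. Stopping times may use independent randomness, and they never run past a sink.

**Lemma 4.** *Under any policy, the number $\tau_i$ of pulls of arm $i$ is a stopping time for that arm. The event $\tau_i\ge1$ is independent of the arm's path.*

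*Proof.* Fix the policy's coins and the paths of the other arms. Whether arm $i$ is pulled a $(t+1)$-st time is then determined by its first $t$ edges. ∎

"With high probability" means with failure probability $\beta$, at a cost polynomial in $\log(1/\beta)$. In the budgeted problem we assume $B\le|E|$, make copies of states so that each has a unique depth, and delete edges deeper than $B$. The function $f$ treats copies of an edge as the same element.

In both problems, a policy that pulls only one arm collects any given edge of it with probability at least $2^{-\mathrm{poly}}$. Thus $f(E)\le2^{\mathrm{poly}}\cdot\mathrm{OPT}$. An exponentially small $\beta$ therefore makes the loss from failed subroutines negligible, and we analyze the algorithms as if every call succeeds.

We also need a standard estimator, whose proof is in Appendix A. A *stopping game* is a random process with a terminal payoff, in which the player may instead stop for a known payoff at certain *checkpoints*.

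**Lemma 5.** *Suppose a stopping game can be simulated from any history, has payoffs in $[-1,1]$, and has at most $K$ checkpoints on every play. With $(K/\eta)^{O(K)}$ simulations per decision, one can play within $\eta$ of the optimal expected payoff. With $O(\log(1/\beta))$ times as many, one can estimate that payoff within $\eta$, with failure probability $\beta$. The estimate lies in $[-1,1]$.*

### 3.1 Reduction from Lattice-Submodular Objectives

Let $\phi$ be monotone and lattice-submodular, with $\phi(0)=0$. Label every edge with a reward level, and let $r(S)$ be the vector of the largest labels that $S$ contains in each arm. Then $r(S\cup T)=r(S)\vee r(T)$ and $r(S\cap T)\le r(S)\wedge r(T)$. Hence $f=\phi\circ r$ is monotone submodular.

An item of random size is a chain that either continues or terminates at each step. A stopping time for it is a random size cap in the sense of [26]. So Theorem 3(a) covers their spot scheduling problem when no single instance can cost more than $\delta B$.

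## 4 Stopping a Single Arm

This section proves Theorem 1. Rescale $g$ so that $\lambda=1$. For a set $S$ of edges define its *profit* and its *volume* by
$$p(S)=g(S)-|S|,\qquad z(S)=g(S)+|S|.$$
For disjoint $A$ and $S$, monotonicity and subadditivity give
$$|p(A\cup S)-p(S)|\le z(A).\tag{1}$$

### 4.1 Cutting the Path into Segments

Let $m=\lceil24/\varepsilon\rceil$. For a *shift* $j\in\{0,\dots,m-1\}$ define thresholds $\theta_k=2^{mk-j}$, $k\ge0$. Let $\ell(e)$ be the largest $k$ with $\theta_k\le z(\{e\})$. It exists because $z(\{e\})\ge1$.

We cut the path into *segments*, each with a *level*. The first edge $e_1$ opens a segment of level $\ell(e_1)$. A segment $S$ of level $k$ absorbs the next edge $e'$ if $z(S\cup\{e'\})<\theta_{k+1}$. Otherwise $e'$ is its *exit edge*, and $e'$ opens a new segment of level
$$k'=\max\{k+1,\ \ell(e')\}.$$
Every segment $S$ of level $k$ has $z(S)<\theta_{k+1}$. In particular, at an exit,
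$$z(S)<\theta_{k'}\le z(S\cup\{e'\}).\tag{2}$$

**Lemma 6.** *Fix a nonempty prefix $P_t$, and let $k_1<\dots<k_r$ be the levels of its segments. The average of $\sum_{s}\theta_{k_s}$ over the $m$ shifts is at most $4z(P_t)/m$.*

*Proof.* The sum is at most $2\theta_{k_r}$. We have $\theta_{k_r}\le z(P_t)$, by the definition of $\ell$ if $r=1$ and by (2) otherwise. Different shifts give different powers of two as $\theta_{k_r}$, since the exponents differ modulo $m$. These $m$ numbers therefore add up to at most $2z(P_t)$. ∎

### 4.2 The Segment Games

Fix a shift. For each edge $e$ and each level $k\ge\ell(e)$ with $\theta_k\le z(E)$, we define a stopping game $G(e,k)$. Its optimal expected payoff is denoted $N(e,k)$.

The game starts with $S=\{e\}$ and follows the chain, growing $S$ as a segment of level $k$.

* If $|S|$ is a multiple of $\lceil\theta_k\rceil$, the player may stop and receive $p(S)$.
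* If $S$ reaches a sink, the game ends with payoff $p(S)$.
* If an exit edge $e'$ is drawn, the game ends with payoff
$$\max\{\,p(S\cup\{e'\}),\ N(e',k')-\theta_{k'}\,\}.$$

The recursion is well founded because the chain is acyclic, and (2) keeps $k'$ in the allowed range. There are polynomially many games. Each has at most $2^m$ checkpoints on a play, since $|S|<\theta_{k+1}=2^m\theta_k$.

Let $N_j=\mathbb E\,N(e_1,\ell(e_1))$ under shift $j$.

**Lemma 7.** *For every stopping time $\tau\ge1$, we have $\max_jN_j\ge\mathbb E[p(P_\tau)-\tfrac\varepsilon2z(P_\tau)]$.*

*Proof.* Fix a shift. Consider a path that starts with edge $e$ at level $k_1=k$, and a stopping time $\tau\ge1$ for it. Let $k_1<k_2<\cdots$ be the levels in $P_\tau$. We show by backward induction on $e$ that
$$N(e,k)\ge\mathbb E\Big[p(P_\tau)-\theta_{k_1}-3\sum_{s\ge2}\theta_{k_s}\Big].\tag{3}$$

In $G(e,k)$, simulate $\tau$ and stop at the first checkpoint at or after time $\tau$, unless the game ends sooner. There are two cases.

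*Case 1: $\tau$ stops within the first segment.* The game draws at most $\lceil\theta_k\rceil-1\le\theta_k$ further edges, counting a possible exit edge. As $g$ is monotone, the payoff is at least $p(P_\tau)-\theta_k$.

*Case 2: $P_\tau$ contains the exit edge $e'$ of the first segment $S$.* Condition on the history up to $e'$. The rest of $\tau$ is a stopping time for the path starting with $e'$. By induction, the payoff is at least
$$N(e',k_2)-\theta_{k_2}\ \ge\ \mathbb E\Big[p(P_\tau\setminus S)-2\theta_{k_2}-3\sum_{s\ge3}\theta_{k_s}\Big].$$
By (1) and (2), $p(P_\tau\setminus S)\ge p(P_\tau)-\theta_{k_2}$.

The two cases give (3). Now apply (3) to the first edge and average over the shifts. By Lemma 6 the loss is at most $(12/m)\,\mathbb E\,z(P_\tau)\le\frac\varepsilon2\,\mathbb E\,z(P_\tau)$. ∎

### 4.3 Solving the Games

Let $w(S)=\sum_{e\in S}g(\{e\})$. Let $W(u)$ be the expected value of $w$ on the full path from state $u$. It is computed exactly by backward recursion. For a path $S$ ending at $u$, put
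$$M(S)=D+w(S)+W(u).$$
As $S$ is extended, $M(S)$ is a positive martingale. Moreover $|p(S)|\le M(S)$, and $M(\{e'\})\le M(S\cup\{e'\})$ when $e'$ extends $S$. Let $M_0=D+W(\text{root})=\mathbb E\,M(\{e_1\})$.

Define the *tilted chain* to extend $S$ by $e$ with probability $\Pr[e]\cdot M(S\cup\{e\})/M(S)$, where $\Pr[e]$ is the original transition probability. The ratios telescope along a path. So for any strategy that starts at $S$ and ends at $S'$ with payoff $X$,
$$\mathbb E[X]=M(S)\cdot\mathbb E_{\mathrm{tilted}}\big[X/M(S')\big].\tag{4}$$

**Lemma 8.** *Fix a shift $j$. In time polynomial in the input size and $1/\eta$, we can find, with high probability, a number $v_j$ and an executable stopping time $\sigma_j\ge1$ with*
$$\mathbb E\,p(P_{\sigma_j})\ge v_j\ge N_j-3D\eta M_0.$$

*Proof.* We compute estimates $\hat N(e,k)$ with $|\hat N(e,k)|\le M(\{e\})$, taking the edges in reverse topological order.

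Let $\hat G(e,k)$ be the game $G(e,k)$ with $\hat N$ in place of $N$ at the exits. Each of its payoffs is at most $M(S')$ in absolute value, where $S'$ is the path drawn, including any exit edge. By (4), Lemma 5 applies to the tilted and normalized game with $K=2^m$. It gives an estimate $\hat N(e,k)$ and a strategy, both within $\eta M(\{e\})$ of the value of $\hat G(e,k)$.

The stopping rule for $(e,k)$ plays this strategy. At an exit it stops if the first term of the maximum is the larger one. Otherwise it continues with the rule for $(e',k')$.

Let $d$ be the number of edges on a longest path starting with $e$. We claim that

1. $|\hat N(e,k)-N(e,k)|\le d\eta M(\{e\})$;
2. the rule for $(e,k)$ has expected profit at least $\hat N(e,k)-2d\eta M(\{e\})$.

Both follow by induction on $d$.

For the first claim, the payoffs of $G$ and $\hat G$ differ only at exits, and there by at most $(d-1)\eta M(S\cup\{e'\})$. Since $M$ is a martingale, the two values differ by at most $(d-1)\eta M(\{e\})$. Estimation adds $\eta M(\{e\})$.

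For the second claim, the strategy earns at least $\hat N(e,k)-2\eta M(\{e\})$ in $\hat G$. The true profit equals the payoff unless the rule continues past an exit. In that case (1), (2) and induction show that the conditional expected profit is at least
$$\hat N(e',k')-\theta_{k'}-2(d-1)\eta M(S\cup\{e'\}).$$
The martingale property again bounds the expected shortfall, by $2(d-1)\eta M(\{e\})$.

Finally, let $\sigma_j$ draw $e_1$ and follow the rule for $(e_1,\ell(e_1))$. Set $v_j=\mathbb E\,\hat N(e_1,\ell(e_1))-2D\eta M_0$. ∎

*Proof of Theorem 1.* Apply Lemma 8 to every shift with $\eta=\varepsilon/(30D^3)$, and return the pair with the largest $v_j$.

Let $\tau$ maximize $\mathbb E[p(P_\tau)-\varepsilon z(P_\tau)]$, which is the right side in the theorem. Every path $S$ has $g(S)\ge w(S)/D$. Comparing $\tau$ with running the arm to a sink therefore gives
$$\mathbb E\,g(P_\tau)\ge\frac{W(\text{root})}{2D}-2D.$$
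Since $\tau\ge1$, it follows that $M_0\le D+4D^2+2D\,\mathbb E\,g(P_\tau)\le5D^2\,\mathbb E\,z(P_\tau)$. Thus $3D\eta M_0\le\frac\varepsilon2\mathbb E\,z(P_\tau)$. Lemmas 7 and 8 now give $v\ge\mathbb E[p(P_\tau)-\varepsilon z(P_\tau)]$. ∎

## 5 An Index Policy for Discounted Rewards

Let $q=1-\gamma$. At every non-sink state, multiply the transition probabilities by $\gamma$ and add a *failure edge* of probability $q$ to a new sink. The function $f$ ignores failure edges. If a policy must halt at its first failure, then its expected final value of $f$ equals its discounted reward in the original instance. We work with this form of the problem, and $E$ now includes the failure edges.

When the set collected so far is $S$, the *index* of arm $i$ is
$$\Gamma_i=\max_{\tau\ge1}\frac{\mathbb E\,f_S(P_\tau)}{\mathbb E\,\tau},$$
where the path starts at the arm's current state. At a sink, $\Gamma_i=0$. For additive $f$ this is the Gittins index, up to normalization. The index of an idle arm can only fall, because $S$ grows.

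Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. To *test* an arm at price $\lambda$, apply Theorem 1 to it with $g=f_S$.

* If $v\ge0$, the arm *passes*, and $\mathbb E\,f_S(P_\sigma)\ge\lambda\,\mathbb E\,\sigma$.
* If $v<0$, then $\Gamma_i\le\kappa\lambda$.

Let $L_0=\max_ef(\{e\})\cdot\Pr[e\text{ lies on its arm's path}]$. Then $L_0\le\mathrm{OPT}$, and we may assume $L_0>0$.

> **Algorithm 1.** Start with $\lambda=f(E)$. While $\lambda\ge\varepsilon L_0/|E|$:
> 1. Take the arms in turn. As long as the current arm is not at a sink and passes the test at price $\lambda$, execute the stopping time returned by the test. Halt if a failure occurs.
> 2. Replace $\lambda$ by $\lambda/\kappa$.

The number of prices is polynomial, and every passed test leads to a pull. So the policy runs in polynomial time.

Let $S$ be its final set. Let $\Lambda$ be the price at which it fails, with $\Lambda=0$ if it never does. The next two lemmas compare $\Lambda$ with the policy's reward and with the optimum.

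**Lemma 9.** $\mathbb E\,f(S)\ge\mathbb E[\Lambda]/q$.

*Proof.* Charge each pull the current price. Given the past, each executed stopping time earns at least its charge in expectation. So $\mathbb E\,f(S)$ is at least the expected total charge.

Given the past, each pull fails with probability $q$, and at most one pull fails. Hence $\mathbb E[\Lambda]$ is exactly $q$ times the expected total charge. ∎

**Lemma 10.** $\mathrm{OPT}\le\mathbb E\,f(S)+\kappa^2\,\mathbb E[\Lambda]/q+\kappa^2\varepsilon\,\mathrm{OPT}$.

*Proof.* While the price is $\lambda$, every arm other than the current one has index at most $\kappa^2\lambda$. Indeed, such an arm is at a sink, or did not pass its latest test at price $\lambda$ or $\kappa\lambda$, or is still untested at the initial price $f(E)$.

If the algorithm fails, the current arm is at a sink, so all final indices are at most $\kappa^2\Lambda$. Otherwise they are all at most $\kappa^2\varepsilon L_0/|E|$.

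Run an optimal policy on the same paths, failure edges included, and let $S^*$ be its final set. Condition on the entire run of Algorithm 1. The unrevealed parts $Q^1,\dots,Q^n$ of the paths are independent chains that start at the algorithm's final states.

Let $\tau_i$ count the edges of $Q^i$ that the optimal policy traverses. By the argument of Lemma 4, $\tau_i$ is a stopping time for $Q^i$. Under this conditioning, submodularity gives
$$\mathbb E\,f(S^*)\le f(S)+\sum_i\mathbb E\,f_S(Q^i_{\tau_i})\le f(S)+\max_i\Gamma_i\cdot\sum_i\mathbb E\,\tau_i .$$

Each of these new pulls fails with probability $q$, and the optimal policy fails at most once. So $\sum_i\mathbb E\,\tau_i\le1/q$. The sum is also at most $|E|$. Use the first bound if the algorithm failed and the second if it did not, and then remove the conditioning. ∎

*Proof of Theorem 2.* Lemmas 9 and 10 give $(1-\kappa^2\varepsilon)\,\mathrm{OPT}\le(1+\kappa^2)\,\mathbb E\,f(S)$. The ratio is $1/2-O(\varepsilon)$, and we rescale $\varepsilon$. ∎

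## 6 Continuous Optimization Phase

We turn to the budgeted problem. A *plan* is an arm together with a stopping time $\tau\ge1$ for it. A *product solution* picks, independently for each group $k$, a random plan on an arm of that group, or no plan. Let $R_k$ be the set of edges this produces, and let $R=\bigcup_kR_k$. The solution has *value* $F=\mathbb E\,f(R)$ and *length* $\mathbb E|R|$.

**Theorem 11.** *Fix $b\in(0,1]$ and $\varepsilon\in(0,1/8)$. In randomized polynomial time we can find a product solution of length at most $bB$ whose expected value is at least $(1-e^{-b}-8\varepsilon)\,\mathrm{OPT}$.*

Let $L$ be the maximum, over the arms, of the expected sum of $f(\{e\})$ along the full path. We may assume $L>0$. Running one arm to a sink is feasible because $D\le B$, so $L\le D\cdot\mathrm{OPT}$.

Given a current product solution, define $g_k(A)=\mathbb E\,f_{R\setminus R_k}(A)$. A *direction* is a product solution $y$ of length at most $B$. Its *gain* is $\sum_k\mathbb E\,g_k(Y_k)$, where $Y_k$ is the set that $y$ produces in group $k$.

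**Lemma 12.** *In randomized polynomial time we can find a direction with expected gain at least $(1-7\varepsilon)\,\mathrm{OPT}-F$.*

*Proof.* The proof has three steps.

*A good direction exists.* Run an optimal policy independently of $R$, and let $S^*_k$ be its edges in group $k$. By submodularity, $\mathrm{OPT}\le F+\sum_k\mathbb E\,g_k(S_k^*)$. Let $y^*_i$ be the probability that it pulls arm $i$. By Lemma 4, conditioned on this event its pulls of $i$ form a plan $\tau_i$. These plans, with probabilities $y_i^*$, form a direction of gain at least $\mathrm{OPT}-F$.

*Sampling.* Replace $g_k$ by its average $\hat g_k$ over $s=\lceil nD^2/\varepsilon\rceil^2$ samples of $R$. This is again monotone submodular, and $\mathbb E|\hat g_k(A)-g_k(A)|\le f(A)/\sqrt s$ for each $A$.

Let $\mathrm{Err}$ be the sum over the arms of $\mathbb E\sum_t|\hat g_k(P_t)-g_k(P_t)|$, where $k$ is the arm's group and the expectation is over its path. The replacement changes the gain of every direction by at most $\mathrm{Err}$. Over the samples, $\mathbb E[\mathrm{Err}]\le nDL/\sqrt s\le\varepsilon\,\mathrm{OPT}$.

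*Pricing.* Let $\mu_0=\varepsilon L/(DB)$. Take the grid $\mu_0,(1+\varepsilon)\mu_0,\dots$ up to its first point above $L$. For each arm $i$, in group $k$, and each grid point $\mu$, apply Theorem 1 with $g=\hat g_k$ and $\lambda=(1+\varepsilon)\mu$. This gives a number $v_{i,\mu}$ and a plan $\sigma$.

Since $1\le\sigma\le D$, sampling gives a number $c_\sigma$ with $\mathbb E\sigma\le c_\sigma\le(1+\varepsilon)\mathbb E\sigma$. Put $a_\sigma=v_{i,\mu}+\mu c_\sigma$. Then $a_\sigma\le\mathbb E\,\hat g_k(P_\sigma)\le L$. Over these plans, solve
$$\max\Big\{\sum_\sigma a_\sigma y_\sigma\ :\ \sum_\sigma c_\sigma y_\sigma\le B,\quad\sum_{\sigma\text{ in group }k}y_\sigma\le1\ \ \forall k,\quad y\ge0\Big\}.$$

By duality the optimum equals
$$\mu^*B+\sum_k\max_{\sigma\text{ in group }k}(a_\sigma-\mu^*c_\sigma)^+$$
for some $\mu^*\in[0,L]$. Let $\mu$ be the smallest grid point that is at least $\mu^*$. Then $\mu^*\ge\mu/(1+\varepsilon)-\mu_0$, and the sum over $k$ is at least
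$$\sum_iy_i^*\,v_{i,\mu}^+\ \ge\ (1+\varepsilon)^{-3}\sum_iy_i^*\,v_{i,\mu}\ \ge\ \frac{1-\varepsilon}{(1+\varepsilon)^3}\,\hat A-\frac{\mu B}{1+\varepsilon}.$$
Here $\hat A$ is the gain of $y^*$ under $\hat g$, and the last step uses Theorem 1 with $\tau=\tau_i$.

The optimum is therefore at least $(1-4\varepsilon)\hat A-\varepsilon\,\mathrm{OPT}$. The true gain of an optimal $y$ is at least $(1-5\varepsilon)\mathrm{OPT}-F-2\,\mathrm{Err}$, which proves the lemma. ∎

*Proof of Theorem 11.* Start with no plans and make $J=\lceil n^2D/\varepsilon\rceil$ steps. In each step find a direction $y$ by Lemma 12. Add $(b/J)\,y$ to the plan probabilities, taking the mass from the choice of no plan. The final length is at most $bB$.

To bound the progress of a step, update the groups one at a time. When group $k$ is updated, the other groups can be coupled to agree with their state before the step, except with probability $nb/J$. Marginal values are non-negative and $\mathbb E\,f(Y_k)\le L$. So this update raises $F$ by at least
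$$\frac bJ\Big(\mathbb E\,g_k(Y_k)-\frac{nbL}J\Big).$$

Summing over the groups, the expected increase is at least $(b/J)\big((1-8\varepsilon)\mathrm{OPT}-F\big)$. After $J$ steps, $\mathbb E\,F\ge(1-e^{-b})(1-8\varepsilon)\,\mathrm{OPT}$. ∎

## 7 Rounding Phase

### 7.1 Rounding Algorithm

> **Algorithm 2.** Take the groups in a fixed order. If more than $B-D$ pulls have been used, halt. Otherwise sample the current group's plan and execute it.

This policy respects the budget and the partition, and it never returns to an arm.

**Lemma 13.** *If $\Pr[\,|R|>B-D\,]\le\alpha$, then Algorithm 2 earns at least $(1-\alpha)F$ in expectation.*

*Proof.* Draw all the sets $R_k$ in advance. Group $k$ is executed exactly on the event $A_k=\{\sum_{l<k}|R_l|\le B-D\}$, which has probability at least $1-\alpha$.

Let $R_{>k}=\bigcup_{l>k}R_l$. Adding the executed sets from last to first and using submodularity, the reward is at least
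$$\sum_k\mathbf 1[A_k]\cdot f_{R_{>k}}(R_k).$$
The first factor depends only on groups before $k$, and the second only on the remaining groups. The two factors are therefore independent. The second factors sum to $f(R)$. ∎

*Proof of Theorem 3(a).* Let $D\le\varepsilon^3B$, and apply Theorem 11 with $b=1-2\varepsilon$. The variable $|R|$ is a sum of independent terms in $[0,D]$. Its mean is at most $(1-2\varepsilon)B$, and its variance is at most $DB\le\varepsilon^3B^2$.

Chebyshev's inequality gives $\Pr[|R|>B-D]\le\varepsilon$. By Lemma 13 the ratio is $1-1/e-O(\varepsilon)$, and we rescale $\varepsilon$. ∎

### 7.2 Long Arms

We use the following result for additive rewards.

**Theorem 14** (Ma [19]). *Suppose the arms are explicitly given Markov decision processes with unit-time transitions and non-negative additive rewards, and that preemption is allowed. For a budget of $B$ pulls, there is a $4/27$-approximation that runs in time polynomial in the input size and $B$.*

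Let $h=\lfloor B/2\rfloor$. Call an edge *shallow* if it is among the first $h$ edges of a path, and *deep* otherwise. Let $V_{\rm sh}$ and $V_{\rm dp}$ be the expected values of $f$ on the shallow edges and on the deep edges traversed by an optimal policy. By subadditivity, $\mathrm{OPT}\le V_{\rm sh}+V_{\rm dp}$.

**Lemma 15.** *There is a randomized polynomial-time policy that earns at least $\frac4{27}(1-\varepsilon)V_{\rm dp}$.*

*Proof.* For an edge $e$ at depth $h+1$ and $1\le s\le B$, consider the random path that starts with $e$, cut off after $s$ edges. Let $\varphi(e,s)$ be the expected value of $f$ on this path.

We first estimate $\varphi$. Let $w$ be the sum of singleton values of $f$, and let $W$ be its mean on this path. If $W=0$, then $\varphi(e,s)=0$. Otherwise sample a path $P$ with its probability multiplied by $w(P)/W$. This is the tilt of Section 4.3 without the term $D$. Then $Wf(P)/w(P)$ is an unbiased estimator with values in $[W/D,W]$.

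Averaging and scaling down gives $(1-\varepsilon)\varphi\le\hat\varphi\le\varphi$ with high probability. By taking running maxima we make $\hat\varphi$ non-decreasing in $s$.

Now build an additive instance.

* Merge each group into one decision process, whose first action chooses an arm and pulls it.
* Give shallow edges reward zero.
* After each edge $e$ at depth $h+1$, put a deterministic path. Assign rewards so that the first $s$ edges, starting with $e$, total $\hat\varphi(e,s)$.

In both instances at most one arm reaches a deep edge, because $2(h+1)>B$. Suppose the first deep edge is $e$ and it is traversed at pull $t$. It is then best for the deep reward to stay on that arm. Doing so earns $\varphi(e,B-t+1)$ in expectation in the original instance, and $\hat\varphi(e,B-t+1)$ in the additive one. Until that moment the two instances behave identically.

The additive optimum is thus at least $(1-\varepsilon)V_{\rm dp}$. We follow the policy of Theorem 14 until its first deep edge and then stay on that arm. This earns at least that policy's additive value. ∎

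*Proof of Theorem 3(b).* Cut all arms at depth $h$. The optimum of the resulting instance is at least $V_{\rm sh}$, since deep pulls can be simulated.

Apply Theorem 11 to this instance with $b=1/4$. Markov's inequality gives $\Pr[|R|>B-h]\le1/2$. By Lemma 13, Algorithm 2 earns at least $\frac12(1-e^{-1/4}-8\varepsilon)V_{\rm sh}$, which is at least $0.11\,V_{\rm sh}$ for small $\varepsilon$.

Run this policy with probability $9.2/16$, and the policy of Lemma 15 with probability $6.8/16$. We have $9.2\cdot0.11>1$, and $6.8\cdot\frac4{27}(1-\varepsilon)>1$ for small $\varepsilon$. So the expected reward is at least $(V_{\rm sh}+V_{\rm dp})/16\ge\mathrm{OPT}/16$. ∎

## 8 Conclusion

Bandits with Markov chain arms can be approximated within a constant factor under any monotone submodular reward on their trajectories. The reason is that a single arm can be stopped almost optimally while remembering only the latest segment of its path.

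Our ratio is optimal for a hard budget and short arms. We do not know the best ratio for discounted rewards or for long arms. We also leave open whether the running time in Theorem 1 can be made polynomial in $1/\varepsilon$.

## References

[1] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.

[3] M. Broadie and P. Glasserman. Pricing American-style securities using simulation. *J. Economic Dynamics and Control*, 1997.

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 2011.

[5] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. Preprint, 2018.

[6] P. Glasserman. *Monte Carlo Methods in Financial Engineering*. Springer, 2004.

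[7] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[9] T. Fukunaga, T. Konishi, S. Fujita and K. Kawarabayashi. Stochastic submodular maximization with performance-dependent item costs. AAAI 2019.

[10] J. C. Gittins. Bandit processes and dynamic allocation indices. *J. Royal Statistical Society B*, 1979.

[11] S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

[12] A. Gupta, R. Krishnaswamy, M. Molinaro and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. FOCS 2011.

[13] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[14] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

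[15] R. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[16] Y. Kawase, H. Sumita and T. Fukunaga. Submodular maximization with uncertain knapsack capacity. arXiv:1803.02565.

[17] M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[18] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[19] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 2018. See Theorem 2.5 of arXiv:1306.1149.

[20] M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. arXiv:2307.13372.

[21] N. Raman, Z. R. Shi and F. Fang. Global rewards in restless multi-armed bandits. arXiv:2406.00738.

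[22] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

[23] A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. arXiv:2102.05782.

[24] S. Tang and J. Yuan. Adaptive cascade submodular maximization. arXiv:2007.03592.

[25] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

[26] S. Yang, S. Khuller, S. Choudhary, S. Mitra and K. Mahadik. Correlated stochastic knapsack with a submodular objective. ESA 2022. arXiv:2207.01551.

## A Missing Proofs

*Proof of Lemma 5.* This is the random-tree method [3, 6, 17]. A *move* runs the process to the next checkpoint or to the end, so a play has at most $K+1$ moves. Let $U(x)$ be the optimal value at history $x$, and let $C(x)$ be the value of making a move and then playing optimally.

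Estimate $C(x)$ by sampling $s$ moves and averaging the recursive estimates of $U$ at their endpoints. At a checkpoint, estimate $U(x)$ by the larger of this average and the stopping payoff. At the end of the game, $U$ is known exactly. All estimates lie in $[-1,1]$.

An average of $s$ exact values has mean absolute error at most $1/\sqrt s$, and taking a maximum with a known number does not increase an error. By induction, every estimate has mean absolute error at most $(K+1)/\sqrt s$. Choose $s$ with $4(K+1)^2/\sqrt s\le\eta$.

By Markov's inequality, one estimate of the game's value is within $\eta$ with probability at least $3/4$. The median of $O(\log(1/\beta))$ estimates is then within $\eta$ with probability $1-\beta$, as in [7].

To play, compute a fresh estimate $\hat C(x)$ at each checkpoint, and stop if the stopping payoff is at least $\hat C(x)$. The value of the chosen action falls short of $U(x)$ by at most $|\hat C(x)-C(x)|$. Telescoping $U$ along the play, as in [18], the expected total loss is the expected sum of these shortfalls. It is at most $K(K+1)/\sqrt s\le\eta$. ∎
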